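# LARGE PRICE IMPACT AND THE VALUE OF REBALANCING

Claude

*Autonomous unpublished manuscript*

For a long-term investor with constant relative risk aversion $\gamma$, who faces geometric Brownian prices and power price impact of size $\lambda$, we find how the premium of optimal rebalancing over buy-and-hold vanishes as $\lambda$ grows. With one risky asset and a Merton proportion in $(0,1)$, an optimal policy exists and the premium is positive for every $\lambda$. The premium decays like $1/\log^2\lambda$ if the Merton proportion is farther than $1/(2\gamma)$ from both zero and one, and like an explicit power of $\lambda$ if it is closer to either. With any number of assets, $\gamma>1$, and generic expected returns, the coefficient of $1/\log^2\lambda$ is the principal Dirichlet eigenvalue of an explicit polytope, divided by $\gamma-1$.

KEY WORDS: Price Impact, Rebalancing Premium, Buy-and-Hold, Principal Eigenvalue.

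MATHEMATICS SUBJECT CLASSIFICATION (2020): 91G10, 93E20

JEL CLASSIFICATION: G11, G12

## 1. INTRODUCTION

Price impact places an investor between two benchmarks. In a perfectly liquid market she keeps the Merton proportion $\bar Y$, and in a perfectly illiquid one she can only buy and hold. Guasoni and Weber (2020) describe the vicinity of the first benchmark when impact equals $\lambda$ times a power $\alpha$ of wealth turnover. For $\bar Y\in(0,1)$ and small $\lambda$, they show that an optimal policy exists and that the loss in the equivalent safe rate has order $\lambda^{2/(\alpha+3)}$, with the same exponent for all markets and preferences.

This paper asks what happens at the other end. Is there a level of illiquidity beyond which rebalancing is worthless? If not, how fast does its value disappear? The model suggests an answer. Sales can raise cash only at a rate of order $\lambda^{-1/\alpha}$ times wealth, and impact enters the Hamilton-Jacobi-Bellman (HJB) equation only through the factor $\lambda^{-1/\alpha}$. One thus expects the *rebalancing premium* $\Pi(\lambda)$, the excess of the optimal equivalent safe rate over that of buy-and-hold, to have this order.

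This guess is wrong whenever $\gamma\bar Y$ and $\gamma(1-\bar Y)$ both exceed $1/4$. With one risky asset and $\bar Y\in(0,1)$, the decay of the premium is governed by

$$\chi:=1-2\gamma\min(\bar Y,1-\bar Y),\qquad \ell:=\frac1\alpha+\frac1{1+\alpha}.\tag{1}$$

If $\chi<0$, as for common equity parameters, the premium outlasts every power of $\lambda$:

$$\Pi(\lambda)\sim\frac{\pi^2\sigma^2}{2(\gamma-1)\,\ell^2\log^2\lambda},\tag{2}$$

where $\sigma$ is the volatility. If $\chi>0$, it decays like a power whose exponent increases with $\chi$ until it reaches $1/\alpha$.

These results contribute in three ways. First, they solve the one-asset model for every $\lambda$, and show that rebalancing always beats buy-and-hold. Second, they give the decay rate for all $\alpha\in(0,1]$, $\gamma>0$, and $\bar Y\in(0,1)$, including the boundaries between regimes. The universal exponent of small impact has no counterpart for large impact. Third, (2) extends to any number of assets when $\gamma>1$ and expected returns lie outside finitely many hyperplanes. The factor $\pi^2\sigma^2/(2\ell^2)$ becomes the principal Dirichlet eigenvalue of a polytope, and is zero when the polytope is a point.

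The mathematical difficulty is that the small parameter multiplies a term that is singular at both ends of the state space. Trading concentrates in two layers, which drift apart as $\lambda$ grows. We show that their distance equals, up to a bounded error, the time that a Riccati flow takes to cross the unit interval, provided that the premium is much larger than $\lambda^{-1/\alpha}$. All the one-asset rates follow from this relation and two one-sided bounds.

Section 2 reviews earlier work, and Section 3 sets up the model and solves it for every $\lambda$. Section 4 states the main result, Section 5 draws its implications, and Section 6 explains it informally. Section 7 treats several assets. The proofs are in the appendix.

## 2. LITERATURE REVIEW

The model is that of Guasoni and Weber (2020), which is the closest earlier work and extends the linear specification of Guasoni and Weber (2017). Both papers construct the value function by matching two solutions issued from the ends of the state space, and both require $\lambda$ to be small. We keep their matching scheme and remove that requirement. Expansions for more general markets (Moreau et al., 2017; Cayé et al., 2020; Bayraktar et al., 2021) also concern small impact. We know of no earlier analysis of the opposite limit.

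With proportional costs, the long-run problem goes back to Taksar et al. (1988) and Dumas and Luciano (1991). Gerhold et al. (2014) reduce it to a Riccati equation on the no-trade region, and we borrow their choice of variables. Jelito and Stettner (2026) and Jeon et al. (2026) study the eigenvalue problem with several assets at fixed proportional costs.

Three further ideas come from elsewhere. Our verification argument uses the change of measure of Guasoni and Robertson (2012). Bounding trading gains pathwise by the conjugate of the cost, as in Lemma 12, follows Guasoni and Rásonyi (2015). Corrections of the form $\pi^2/\log^2$, caused by a distant cutoff, are familiar from the work of Brunet and Derrida (1997) on travelling fronts.

## 3. MODEL AND PRELIMINARIES

**3.1. Market and Preferences.** The safe asset pays no interest, and the quoted risky price satisfies $dS_t/S_t=\mu\,dt+\sigma\,dB_t$ for a Brownian motion $B$. Let $V^0$ be the cash position, $V^1$ the quoted value of the risky position, $X=V^0+V^1$ wealth, and $Y=V^1/X$ the risky weight. The investor chooses wealth turnover $u_t$ and suffers the proportional impact $\lambda|u_t|^\alpha$, where $\alpha\in(0,1]$. Thus

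$$dV^1_t=V^1_t\frac{dS_t}{S_t}+u_tX_t\,dt,\qquad dV^0_t=-\big(u_t+\lambda|u_t|^{1+\alpha}\big)X_t\,dt.\tag{3}$$

**Definition 1.** Initial holdings are strictly positive. An adapted process $u$, with $|u|^{1+\alpha}$ locally integrable, is *admissible* if all holdings stay nonnegative and wealth stays positive.

The sign constraints are those that solvency imposes (Guasoni and Weber, 2020, Remark 2). The objective is the equivalent safe rate

$$\beta(\lambda):=\sup_u\ \limsup_{T\to\infty}\frac{1}{(1-\gamma)T}\log E\big[X_T^{1-\gamma}\big],\tag{4}$$

with $E[\log X_T]/T$ in place of the ratio when $\gamma=1$. We assume that $\bar Y:=\mu/(\gamma\sigma^2)\in(0,1)$ until Section 7. Set

$$F(v):=\Big(\mu-\frac{\sigma^2}2\Big)v-\frac{\gamma-1}{2}\sigma^2v^2,\qquad \beta_\infty:=\max_{[0,1]}F,\qquad \Pi(\lambda):=\beta(\lambda)-\beta_\infty,\tag{5}$$

and let $v^*$ be a maximizer. Buy-and-hold wealth dominates a multiple of $S_T^{v^*}$, so it earns at least $\beta_\infty$. It earns no more, because it is admissible for every $\lambda$ and $\Pi(\lambda)\to0$ by Theorem 3.

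**3.2. Verification Theorem.** We use the state variable $x=\log(V^1/V^0)$ and write $y=e^x/(1+e^x)$ for the corresponding weight. For $w<1$, define

$$\begin{gathered}r:=1+\frac1\alpha,\qquad \varepsilon:=\frac{2\alpha\,\lambda^{-1/\alpha}}{\sigma^2(1+\alpha)^{r}},\qquad f:=\frac{2F}{\sigma^2},\qquad R:=\frac{w\,e^{-x}}{1-w},\\ H(x,w):=\frac{|R-1|^r}{1-y+yR}=\frac{|w/y-1|^r}{(1-y)(1-w)^{r-1}}.\end{gathered}\tag{6}$$

Here $w$ is the risky weight valued at the marginal trading price, and $R$ is the ratio of that price to the quote.

**Theorem 2.** *Assume $\bar Y\in(0,1)$. For every $\lambda>0$ there are a constant $b$ and a strictly increasing solution $w:\mathbb R\to(0,1)$ of*

$$w'=b-f(w)-\varepsilon H(x,w)\tag{7}$$

*such that $q(y):=(w-y)/(y(1-y))$ has finite limits $q(0^+)>0>q(1^-)$. The policy*

$$\hat u(y)=\operatorname{sgn}(R-1)\left(\frac{|R-1|}{(1+\alpha)\lambda}\right)^{1/\alpha}\tag{8}$$

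*is optimal, and $\beta_\infty<\beta(\lambda)=\sigma^2b/2<\mu^2/(2\gamma\sigma^2)$.*

## 4. MAIN RESULT

Recall $\chi$ and $\ell$ from (1), and note that $\chi\le0$ forces $\gamma\ge1$. We write $\asymp$ when a ratio is bounded above and away from zero.

**Theorem 3.** *Assume $\bar Y\in(0,1)$, and let $\lambda\uparrow\infty$.*

*(i) If $\chi<0$, there is $C_1\in\mathbb R$ such that*

$$\Pi(\lambda)=\frac{\pi^2\sigma^2}{2(\gamma-1)\big(\ell\log\lambda+C_1+o(1)\big)^2}.$$

*(ii) If $\chi=0$, then*

$$\Pi(\lambda)\sim\frac{\pi^2\sigma^2}{8(\gamma-1)\ell^2\log^2\lambda}\ \text{ for }\gamma>1,\qquad \Pi(\lambda)\sim\frac{\sigma^2}{2\ell\log\lambda}\ \text{ for }\gamma=1.$$

*(iii) If $\chi>0$, define $\theta$ by*

$$\frac\ell\theta=\begin{cases}\dfrac1\chi-\dfrac1{1+\alpha},&\bar Y<1/2,\\[2mm] \dfrac2\chi-\dfrac1{1+\alpha},&\bar Y=1/2,\\[2mm] \dfrac1\chi,&\bar Y>1/2.\end{cases}\tag{9}$$

*If $\theta<1/\alpha$, then $\lambda^\theta\,\Pi(\lambda)$ converges to some $C_2\in(0,\infty)$. If $\theta\ge1/\alpha$, then $\Pi(\lambda)\asymp\lambda^{-1/\alpha}$.*

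The constants $C_1$ and $C_2$ are determined by two differential equations free of $\lambda$, given in (21). When $\theta\ge1/\alpha$ we prove the order only, and do not identify a limiting constant.

The cases of the theorem share one source, which involves the *passage time* $\mathcal T:=\int_0^1dv/(b-f(v))$.

**Proposition 4.** *Assume $\bar Y\in(0,1)$. As $\lambda\uparrow\infty$, the left side of*

$$\mathcal T+\frac{\log b}{1+\alpha}=\ell\log\lambda+C_*+o(1)\tag{10}$$

*is at most $\ell\log\lambda+O(1)$. The equality holds along every sequence on which $\lambda^{1/\alpha}\Pi(\lambda)\to\infty$, with a constant $C_*$ independent of the sequence.*

## 5. IMPLICATIONS

**5.1. Equivalent Safe Rate.** Take $\mu=8\%$, $\sigma=16\%$, and $\gamma=5$, as in Guasoni and Weber (2020). The frictionless rate is $2.5\%$ and the buy-and-hold rate is $2.205\%$, so no amount of impact costs more than $29.5$ basis points. As $\chi=-2.75$, the last of these basis points disappear logarithmically. Asymptotically, it takes squaring $\lambda$ to divide the premium by four.

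For the square-root law $\alpha=1/2$, the power regimes are as follows.

| Merton proportion | Decay exponent for $\chi>0$ |
|---|---|
| $\bar Y<1/2$ | $\min\{8\chi/(3-2\chi),\ 2\}$ |
| $\bar Y=1/2$ | $4\chi/(3-\chi)$ |
| $\bar Y>1/2$ | $\min\{8\chi/3,\ 2\}$ |

For general $\alpha$, the naive order $\lambda^{-1/\alpha}$ is correct in exactly two cases. One is $\bar Y<1/2$ with $\mu\le\sigma^2/4$. The other is $\bar Y>1/2$ with $\gamma(1-\bar Y)\le\alpha/(2+4\alpha)$. Unlike the small-impact expansion, the rates are not symmetric under $\bar Y\mapsto1-\bar Y$.

**5.2. Trading Strategies.** In the logarithmic regime the limiting policy is explicit.

**Corollary 5.** *If $\chi<0$, then $v^*=(\mu-\sigma^2/2)/((\gamma-1)\sigma^2)\in(0,1)$, and locally uniformly in $y\in(0,1)$*

$$\lim_{\lambda\uparrow\infty}\lambda^{1/\alpha}\hat u(y)=\operatorname{sgn}(v^*-y)\left|\frac{v^*-y}{(1+\alpha)(1-v^*)\,y}\right|^{1/\alpha}.$$

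The investor therefore trades towards $v^*$ rather than towards the Merton proportion. Since $v^*-\frac12=\frac\gamma{\gamma-1}(\bar Y-\frac12)$, large impact pushes the target away from an even split.

**5.3. Bid-Ask Spreads.** With $\varepsilon=0$, equation (7) is the no-trade equation of Gerhold et al. (2014). The proof of Proposition 4 shows that, for $\chi<0$, the trading term matters only near the two ends of an interval of length $\ell\log\lambda+O(1)$. In this sense, large impact of any elasticity acts like a wide bid-ask spread.

## 6. HEURISTICS

The arguments in this section are informal and are not used in the proofs.

Doubling a risky position of weight $y$ in one unit of time costs about $\lambda y^{1+\alpha}$ of wealth, which is affordable only if $y\lesssim\lambda^{-1/(1+\alpha)}$. Sales yield at most about $\lambda^{-1/\alpha}$ of wealth, so they can double the cash position only if $1-y\lesssim\lambda^{-1/\alpha}$. Between these thresholds the portfolio is essentially frozen. In the variable $x$ they lie $\ell\log\lambda$ apart.

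When $\chi<0$, the expected utility of buy-and-hold is dominated by price paths that show no trend. Trading improves these outcomes only once $x$ leaves the frozen interval. A driftless Brownian motion leaves an interval of length $L$ at the exponential rate $\pi^2\sigma^2/(2L^2)$, which explains (2).

When $\chi>0$, the relevant paths have a drift and keep $x$ near one end. Crossing a distance $L$ against this drift has probability about $e^{-\chi L}$, which gives a power of $\lambda$. If the premium so obtained falls below $\lambda^{-1/\alpha}$, the gains from trading near that end take over.

## 7. MODEL EXTENSION

Consider $d$ risky assets with $dS^i_t/S^i_t=\mu_i\,dt+(\sigma\,dB_t)_i$, where $\Sigma=\sigma\sigma^\top$ is positive definite. Cash has index $0$. The holdings follow

$$dV^i_t=V^i_t\frac{dS^i_t}{S^i_t}+u^i_tX_t\,dt,\qquad dV^0_t=-X_t\sum_{i=1}^d\big(u^i_t+\lambda|u^i_t|^{1+\alpha}\big)dt,\tag{11}$$

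where $X=\sum_{j=0}^dV^j$. Admissibility and $\beta(\lambda)$ are defined as before. Let $\gamma>1$, and let $v^*$ maximize

$$F(v):=\sum_{i=1}^d\Big(\mu_i-\frac{\Sigma_{ii}}2\Big)v_i-\frac{\gamma-1}2v^\top\Sigma v$$

subject to $v_i\ge0$ and $v_0:=1-\sum_iv_i\ge0$. Set $\beta_\infty=F(v^*)$, $\Pi=\beta-\beta_\infty$, and $I=\{j:v^*_j>0\}\subset\{0,\dots,d\}$.

By optimality, the numbers $m_0:=0$ and $m_i:=\partial_iF(v^*)$ are equal on $I$ and no larger off $I$. We assume that

$$m_j<m_i\quad\text{for all } i\in I,\ j\notin I,\tag{12}$$

which holds for all $\mu$ outside finitely many hyperplanes. On the space $\mathbb R^I$ modulo constant vectors, define

$$n_I(z):=\alpha\Big(\max_Iz-\min_Iz\Big)+\mathbf 1_{\{0\in I\}}\Big(z_0-\min_Iz\Big),\qquad\mathcal P:=\{n_I<1\}.\tag{13}$$

Thus $\mathcal P$ is a bounded convex polytope of dimension $|I|-1$. Let $\mathcal A$ be the generator on this space of the Brownian motion $((\sigma B)_j)_{j\in I}$, with $(\sigma B)_0=0$. Let $\Lambda$ be the principal Dirichlet eigenvalue of $-\mathcal A$ on $\mathcal P$, with $\Lambda=0$ if $|I|=1$.

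**Theorem 6.** *Assume $\gamma>1$ and (12). Then*

$$\lim_{\lambda\uparrow\infty}\Pi(\lambda)\log^2\lambda=\frac{\Lambda}{\gamma-1}.$$

Expected returns enter this limit only through the set $I$. For $d=1$ and $\chi<0$, the polytope is the interval $(-\frac1{1+\alpha},\frac1\alpha)$, and we recover (2). If $I=\{1,2\}$, then $\Lambda=\pi^2\alpha^2(\Sigma_{11}-2\Sigma_{12}+\Sigma_{22})/8$. Theorem 3(ii) shows that (12) cannot be dropped.

## APPENDIX A

The letters $c,C$ denote positive constants that do not depend on $\lambda$.

### A.1. Proof of Theorem 2

Lemma 7 solves the equation near the two ends, and Lemma 8 joins the two pieces. Set

$$a:=1-2\gamma\bar Y,\qquad k:=1-2\gamma(1-\bar Y).$$

Then $f(v)=-av+\frac{a+k}2v^2$, $f'(0)=-a$, $f'(1)=k$, and $\chi=\max(a,k)<1$. Fix $\kappa\in(\max(\chi,0),1)$, and define

$$g(y):=f(y)+y(1-y)=2\gamma\bar Yy-\gamma y^2,\qquad b_0:=\max(f(0),f(1)),\qquad\bar b:=\max g>b_0.$$

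The substitution $w=y+y(1-y)q(y)$ turns (7) into

$$g(y)+2\gamma y(1-y)(\bar Y-y)q+y^2(1-y)^2\big(q'+(1-\gamma)q^2\big)+\varepsilon|q|^r(1-yq)^{1-r}=b,\tag{14}$$

which is equation (11) of Guasoni and Weber (2020).

**Lemma 7.** *For $b>b_0$, equation (14) has a unique solution near $y=0$ with a finite positive limit, and a unique solution near $y=1$ with a finite negative limit. Both are continuous in $b$, and $y^2(1-y)^2q'$ tends to zero at the endpoint.*

*Proof.* Use $(t,p)=(y,q)$ near zero and $(t,p)=(1-y,-q)$ near one. In both cases $t^2p'=\Psi(t,p,b)$ with $\Psi\in C^1$, and $\Psi(0,p,b)$ equals respectively

$$b-\varepsilon p^r\qquad\text{and}\qquad b-f(1)-\varepsilon p^r(1+p)^{1-r}.$$

Each expression has one positive root $p_0$, with $\Psi_p<0$ there. A finite limit must be a root, because $t^{-2}$ is not integrable.

For small $\eta$ and then small $t_0$, the box $(0,t_0]\times[p_0-\eta,p_0+\eta]$ is forward invariant and $\Psi_p\le-c_0<0$ on it, locally uniformly in $b$. Two solutions in the box on $[t',t]$, with parameters $b$ and $\tilde b$, therefore differ at $t$ by at most

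$$2\eta\,e^{-c_0(1/t'-1/t)}+O(|b-\tilde b|).$$

Letting $t'\downarrow0$ gives existence, uniqueness, and continuity. Shrinking $\eta$ shows that $p\to p_0$, whence $t^2p'\to0$. $\square$

Denote by $w_-$ and $w_+$ the corresponding solutions of (7) near $-\infty$ and $+\infty$.

**Lemma 8.** *For every $\varepsilon>0$ there is $b>b_0$ such that $w_-$ and $w_+$ extend to one solution $w:\mathbb R\to(0,1)$ of (7). Moreover:*

*(i) $b_0+c\min(1,\varepsilon)\le b<\bar b$ and $b>\max_{[0,1]}f$.*

*(ii) $w-y$ has a single zero $x_c$. The corresponding weight satisfies $y_c\ge cb$ and $1-y_c\ge c(b-f(1))$.*

*(iii) $w'>0$.*

*Proof.* Let $\bar w$ be the projection of $w$ on $[0,1]$, and set $H(x,1)=\infty$ and $K_0=1+\bar b-\min_{[0,1]}f$. The truncated equation

$$w'=b-f(\bar w)-\min\{\varepsilon H(x,\bar w),K_0\}\tag{15}$$

has a bounded, locally Lipschitz right side. For $b\in(b_0,\bar b]$, the functions $w_\pm$ solve it near $\pm\infty$, and we extend them to $\mathbb R$ through (15). Then $\Delta(b):=w_-(0)-w_+(0)$ is continuous. If $v$ is a Lipschitz supersolution with values in a compact subset of $(0,1)$, comparison gives $w_-<v<w_+$, and hence $\Delta(b)<0$.

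*Step (i).* For $b=\bar b$, the function $y(x)$ is a subsolution. Thus $w_+<y<w_-$ and $\Delta(\bar b)>0$.

For $b$ near $b_0$, define $v$ by

$$\log\frac v{1-v}=x_0+\kappa\max\{-1,\min\{1,x-x_0\}\}.$$

Suppose that $b_0=f(0)$, and take $e^{x_0}=\eta\min(1,\varepsilon)$, so that $v\asymp e^{x_0}$.

- For $|x-x_0|<1$, we have $v'+f(v)=(\kappa-a)v+O(v^2)$.
- For $|x-x_0|>1$, we have $v'=0$, $f(v)\ge-Cv$, and $|\log R|\ge1-\kappa$. The last inequality gives $H\ge|R-1|^r/\max(1,R)\ge c$.

If $\eta$ is a small constant, $v$ is thus a supersolution for all $b\le b_0+c\min(1,\varepsilon)$. If $b_0=f(1)$, the same argument works with $e^{-x_0}=\eta\min(1,\varepsilon)$, because $v'+f(v)-f(1)=(\kappa-k)(1-v)+O((1-v)^2)$ for $|x-x_0|<1$.

Hence $\Delta$ has a zero $b$ in the stated range, and we set $w=w_-=w_+$. If $b-f$ vanished at some $v\in(0,1)$, that constant would be a supersolution, which is impossible. So $b>\max_{[0,1]}f$.

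*Step (ii).* The function $z=w-y$ is positive near $-\infty$ and negative near $+\infty$. At its zeros, $z'=b-g(y)$. The set $\{g\ge b\}$ is an interval $[y_1,y_2]\subset(0,1)$ with $y_1<y_2$, and it contains the weights of the first and last zeros.

A zero at $y_1$ would have $z'=0>z''$, so it could not be the first. A zero at $y_2$ would have $z'=0<z''$, so it could not be the last. All zeros therefore have $z'<0$, and there is only one. The bounds on $y_c$ follow from $b<g(y_c)$, $g(0)=0$, and $g(1)=f(1)$.

*Step (iii).* We have $w'(x_c)=b-f(y_c)>0$. Also, $w'>0$ at arbitrarily remote points on both sides, because $w$ tends to $0$ from above and to $1$ from below. At a zero of $w'$ the cap $K_0$ is inactive and $w''=-\varepsilon H_x(x,\bar w)$. Now

$$\partial_y\log H=\frac{r\bar w}{y(y-\bar w)}+\frac1{1-y}$$

is negative for $y<\bar w<1$ and positive for $y>\bar w$. So $w''>0$ at any zero of $w'$ to the left of $x_c$, and $w''<0$ at any zero to its right. The first zero after a remote point on the left would need $w''\le0$, and the last zero before a remote point on the right would need $w''\ge0$. Thus $w'>0$ everywhere. It follows that $0<w<1$ and that both truncations are inactive. $\square$

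*Proof of Theorem 2.* Set $\beta=\sigma^2b/2$ and

$$\mathcal D(y,u;q):=\frac{\sigma^2}2\Big[g(y)+2\gamma y(1-y)(\bar Y-y)q+y^2(1-y)^2\big(q'+(1-\gamma)q^2\big)\Big]+qu-\lambda(1-yq)|u|^{1+\alpha}.$$

The function $1-yq=(1-w)/(1-y)$ extends to a positive continuous function on $[0,1]$. By (14), $\max_u\mathcal D=\beta$, and the maximizer is (8).

Let $q_n(y)=q(y_n)$ with $y_n=\frac1n+(1-\frac2n)y$. Since $y(1-y)\le y_n(1-y_n)$, Lemma 7 shows that $q_n\to q$ and $y^2(1-y)^2q_n'\to y^2(1-y)^2q'$ uniformly. Hence $\mathcal D(y,u;q_n)\le\beta+o(1)$ uniformly on $[0,1]\times\mathbb R$.

For any admissible strategy, Itô's formula shows that $Z=\log X+\int_0^Yq_n$ satisfies

$$dZ_t=\Big(\mathcal D(Y_t,u_t;q_n)-\frac{1-\gamma}2\varsigma_t^2\Big)dt+\varsigma_t\,dB_t,\qquad\varsigma=\sigma\big(Y+Y(1-Y)q_n(Y)\big).$$

As $\varsigma$ is bounded, the stochastic exponential of $(1-\gamma)\int\varsigma\,dB$ is a martingale. Therefore

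$$\frac1{1-\gamma}\log E\big[e^{(1-\gamma)Z_T}\big]\le Z_0+T\sup\mathcal D,$$

and $E[Z_T]$ obeys the same bound when $\gamma=1$. Because $Z-\log X$ is bounded, letting $T\to\infty$ and then $n\to\infty$ gives $\beta(\lambda)\le\beta$.

Under the bounded policy $\hat u$, the process $\log(V^1/V^0)$ has volatility $\sigma$ and the locally Lipschitz drift

$$\mu-\frac{\sigma^2}2+\frac{\hat u}y+\frac{\hat u+\lambda|\hat u|^{1+\alpha}}{1-y}.$$

The trading terms are positive for $x<x_c$. They are negative for $x>x_c$, because there $\lambda|\hat u|^\alpha=(1-R)/(1+\alpha)<1$. So the process does not explode, $Y$ stays in $(0,1)$, and $\hat u$ is admissible. The previous computation applies with $q$ itself and yields equality. The bounds on $\beta$ follow from Lemma 8(i). $\square$

### A.2. Proof of Theorem 3

We compare $w$ with the flow of the equation without trading. Lemma 9 describes that flow, Lemma 10 treats the two trading layers, and Lemma 11 shows that trading between them is negligible.

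Let $\varepsilon\downarrow0$, and write

$$D:=b-f,\qquad\delta_-:=D(0)=b,\qquad\delta_+:=D(1),\qquad\delta:=\min_{[0,1]}D=2\Pi/\sigma^2.$$

Lemma 8 gives $\delta_\pm\ge c\varepsilon$. The form of $f$ implies that

$$\begin{aligned}&D(v)=\delta+(\gamma-1)(v-v^*)^2&&\text{if }\chi\le0,\\&D(v)\ge\delta+\chi v(1-v)\ \text{ and }\ \delta=\min(\delta_-,\delta_+)&&\text{if }\chi>0.\end{aligned}\tag{16}$$

We have $\delta\to0$. Otherwise $\delta\ge c$ along a sequence, and $x_c$ is bounded by Lemma 8(ii). Then $\varepsilon H\to0$ uniformly on $[x_c-2/c,x_c]$, where $0<w\le y_c$. So $w$ increases by at least one on this interval, which is impossible. Consequently $\mathcal T\to\infty$.

Let $W'=D(W)$ with $W(0)=0$, so that $W(\mathcal T)=1$. Define on $(0,\mathcal T)$

$$M:=\frac{W^r}{(1-W)^{r-1}D(W)},\qquad N:=\frac{1-W}{D(W)},\qquad M_-(t):=\frac{M(t)}{b^{r-1}},\qquad M_+(t):=N(\mathcal T-t).$$

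**Lemma 9.** *For small $\varepsilon$, the following hold.*

*(i) For $t,t'\in[1,\mathcal T-1]$, $M(t)\le Ce^{r\kappa|t-t'|}M(t')$ and $N(t)\le Ce^{\kappa|t-t'|}N(t')$.*

*(ii) $M_\pm$ converge locally uniformly on $[0,\infty)$ to $C^1$ functions $\bar M_\pm$. These vanish at zero, increase near zero, and are positive elsewhere. For each fixed $t>0$, $W(t)\asymp\delta_-$ and $1-W(\mathcal T-t)\asymp\delta_+$.*

*(iii) If $\chi>0$, then $\chi\mathcal T=\log\big(\chi^2/(\delta_-\delta_+)\big)+o(1)$. Moreover, there is $\omega\to\chi/2$ such that $M(t)/M(t')\asymp e^{2r\omega(t-t')}$, uniformly over $t,t'\in[1,\mathcal T-1]$ with $W(t),W(t')\ge1/2$.*

*Proof.* As $D$ is quadratic, $\omega^2:=(D'^2-2DD'')/4$ is a real constant. Evaluating it at $v^*$ gives

$$4\omega^2=\max(\chi,0)^2+2(a+k)\delta.$$

Let $s''=\omega^2s$ with $s(0)=0$ and $s'(0)=1$. Differentiation shows that $\zeta:=D(W)^{-1/2}$ and $W\zeta$ solve the same linear equation as $s$. Comparing data at $0$ and at $\mathcal T$ yields

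$$\zeta_-:=W\zeta=\sqrt{\delta_-}\,s(t),\qquad\zeta_+:=(1-W)\zeta=\sqrt{\delta_+}\,s(\mathcal T-t).\tag{17}$$

Hence $\zeta=\zeta_-+\zeta_+$, $M=\zeta_-^r\zeta_+^{1-r}\zeta$, and $N=\zeta_+\zeta$.

(i) If $\omega^2\ge0$, then $0\le s'/s\le\omega+1/t$. If $\omega^2<0$, then $s$ is concave and nonnegative on $[0,\mathcal T]$, so $s(t)\le(1+|t-t'|)s(t')$ on $[1,\mathcal T-1]$. In both cases $s(t)\le Ce^{\kappa|t-t'|/2}s(t')$ on that interval. The same bound then holds for $\zeta_\pm$ and $\zeta$, and the claim follows.

(ii) Define $\phi_-(t):=\sqrt{\delta_-}\,\zeta(t)$ and $\phi_+(t):=\sqrt{\delta_+}\,\zeta(\mathcal T-t)$. Their initial data give $\phi_-=s'-\frac a2s$ and $\phi_+=s'-\frac k2s$. By (17), $W=\delta_-s/\phi_-$ and $1-W(\mathcal T-\cdot)=\delta_+s/\phi_+$, and

$$M_-=\frac{s^r\phi_-}{(\phi_--bs)^{r-1}},\qquad M_+=s\phi_+.\tag{18}$$

The functions $s$ and $\phi_\pm$ converge because $\omega^2$ does. The limit of $s$ is positive on $(0,\infty)$, since the limit of $\omega^2$ is nonnegative. The limits of $\phi_\pm$ are positive, since $\phi_\pm(0)=1$ and $|\zeta'/\zeta|\le C$. Finally, $\phi_--bs=(1-W)\phi_-$ has a positive limit, because the limiting flow has an equilibrium at $v^*$ and never reaches one.

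(iii) Here $s(t)=\sinh(\omega t)/\omega$ and $2\omega=\chi+O(\delta)$. The first claim follows from $s(\mathcal T)=(\delta_-\delta_+)^{-1/2}$, which is (17) at $t=\mathcal T$. For the second, $W\ge1/2$ gives $M\asymp\zeta_-^{r+1}\zeta_+^{1-r}$, while $s(t)\asymp e^{\omega t}$ for $t\ge1$. $\square$

Write $w(x)=W(\tau(x))$, where $\tau$ increases from $0$ to $\mathcal T$. Then $\tau'=1-\rho$, with $\rho:=\varepsilon H/D(w)$. Lemma 8(iii) gives $0\le\rho<1$, and (6) gives

$$\rho=\begin{cases}(1-1/R)^r(1+e^x)\,\varepsilon e^{-rx}M(\tau),&x\le x_c\ \ (R\ge1),\\ (1-R)^r(1+e^{-x})\,\varepsilon e^{x}N(\tau),&x\ge x_c\ \ (R\le1).\end{cases}\tag{19}$$

Define the locations of the layers and their profiles by

$$e^{rx_-}:=\varepsilon b^{r-1},\qquad e^{x_+}:=1/\varepsilon,\qquad\tau_-(t):=\tau(x_-+t),\qquad\tau_+(t):=\mathcal T-\tau(x_+-t).$$

Then $x_\pm\to\pm\infty$, and

$$x_+-x_-=\ell\log\lambda-\frac{\log b}{1+\alpha}+\text{constant}.\tag{20}$$

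**Lemma 10.** *(i) $\mathcal T\le x_+-x_-+C$.*

*(ii) Along a sequence with $\delta/\varepsilon\to\infty$, both $x_c-x_-$ and $x_+-x_c$ tend to infinity. The profiles $\tau_\pm$ converge locally uniformly to the unique nonnegative, nondecreasing solutions on $\mathbb R$ of*

$$\bar\tau_-'=1-e^{-rt}\bar M_-(\bar\tau_-),\qquad\bar\tau_+'=1-e^{-t}\bar M_+(\bar\tau_+).\tag{21}$$

*These solutions are unbounded.*

*Proof.* (i) We show that $\tau_\pm(0)$ are bounded. Suppose that $\tau_-(0)\to\infty$ along a sequence. Since $\tau_-$ is 1-Lipschitz, the point $t_1$ where $\tau_-=1$ tends to $-\infty$. At that point, Lemma 9(ii) gives

$$R\ge we^{-x}\ge c(\delta_-/\varepsilon)^{1/r}e^{-t_1}\to\infty.$$

Then (19) yields $\rho\ge ce^{-rt_1}M_-(1)\to\infty$, which contradicts $\rho<1$. For $\tau_+$, argue in the same way with $1/R\ge(1-w)e^x\ge c(\delta_+/\varepsilon)e^{-t_1}$. The claim follows from $\mathcal T=\tau_-(0)+\tau_+(0)+\int_{x_-}^{x_+}\tau'$.

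(ii) Lemma 8(ii) gives $x_c-x_-\ge\frac1r\log(\delta_-/\varepsilon)-C$ and $x_+-x_c\ge\log(\delta_+/\varepsilon)-C$.

By (i) and the Lipschitz bound, $\tau_\pm$ have locally uniform subsequential limits. Where a limit is positive, the estimates on $R$ above show that the first factor in (19) tends to one. Where it vanishes, so does $\bar M_\pm$. The second factor tends to one in either case. By bounded convergence, the limits solve (21).

A nonnegative, nondecreasing solution of (21) has $\bar M_\pm(\bar\tau_\pm(t))\to0$ as $t\to-\infty$, so it tends to zero there. Because $\bar M_\pm$ increases near zero, the distance between two such solutions is nonincreasing near $-\infty$, and hence is zero. A bounded solution would have derivative tending to one at $+\infty$, which is impossible. $\square$

By (16), $\chi\le0$ implies $\mathcal T\ge c\delta^{-1/2}$. Lemma 10(i) and $b\ge c\varepsilon$ give $\mathcal T\le C\log(1/\varepsilon)$. Therefore

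$$\delta\ge c/\log^2\varepsilon\qquad\text{if }\chi\le0.\tag{22}$$

**Lemma 11.** *Along a sequence with $\delta/\varepsilon\to\infty$,*

$$\lim_{A\to\infty}\ \limsup_{\varepsilon\downarrow0}\int_{x_-+A}^{x_+-A}\rho\,dx=0.$$

*Proof.* Fix $t_0$ with $\bar\tau_\pm(t_0)>1$. Eventually the interval $J=[x_-+t_0,x_+-t_0]$ contains $0$ and $x_c$, and $\tau\in[1,\mathcal T-1]$ on $J$. Apply Lemma 9(i) from the two endpoints, using that $\tau$ is 1-Lipschitz. This gives, on $J$,

$$\varepsilon e^{-rx}M(\tau(x))\le Ce^{-r(1-\kappa)(x-x_-)},\qquad\varepsilon e^xN(\tau(x))\le Ce^{-(1-\kappa)(x_+-x)}.\tag{23}$$

By (19), these bounds control $\rho$ for $x\le\min(x_c,0)$ and for $x\ge\max(x_c,0)$, respectively. These two ranges contribute at most $Ce^{-(1-\kappa)A}$ to the integral. It remains to show that the integral of $\rho$ between $0$ and $x_c$ tends to zero.

*Case $\chi\le0$.* On this interval $\min(w,1-w)\ge\delta$, because $\tau\in[1,\mathcal T-1]$ and $W'\ge\delta$. Thus $\rho\le C\varepsilon\delta^{-r}$ by (19). The length of the interval is at most $\log(C/\delta)$ by Lemma 8(ii). The claim follows from (22).

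*Case $\chi>0$ and $x_c\le0$.* Here $\rho\le2\varepsilon/D(w)\le1/2$, so $w'\ge D(w)/2$. By (16),

$$\int_{x_c}^0\rho\,dx\le4\varepsilon\int_0^1\frac{dv}{D(v)^2}\le\frac{C\varepsilon}\delta\to0.$$

*Case $\chi>0$ and $x_c>0$.* On $[0,x_c]$ we have $w\ge y\ge1/2$ and $\rho\le2h$, where $h(x):=\varepsilon e^{-(r-1)x}M(\tau(x))$. Set $L(x):=\int_x^{x_c}\rho$, so that $\tau(x_c)-\tau(x)=x_c-x-L(x)$. Lemma 9(iii) gives

$$h(x)\asymp\bar h(x)\,e^{2r\omega L(x)},\qquad\text{where}\quad\bar h(x):=h(x_c)\,e^{(r-1-2r\omega)(x_c-x)}.$$

At the right end, $\bar h(x_c)=\varepsilon y_c/D(y_c)\le\varepsilon/\delta\to0$. At the left end, (23) and $x_c\le x_+$ give

$$\bar h(0)\le Ch(0)\le C\varepsilon^{1-\kappa}\le Ce^{-(1-\kappa)x_c}.$$

Since $\log\bar h$ is affine, $\sup_{[0,x_c]}\bar h\to0$ and $\bar h(x)\le Ce^{-(1-\kappa)(x_c-x)}$. Thus $\int_0^{x_c}\bar h\to0$ by dominated convergence. Integrating the inequality $-L'e^{-2r\omega L}\le C\bar h$ yields $1-e^{-2r\omega L(0)}\to0$, that is, $L(0)\to0$. $\square$

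*Proof of Proposition 4.* The inequality is Lemma 10(i) combined with (20). For the equality, note that for each $A$

$$x_+-x_--\mathcal T=\big(A-\tau_-(A)\big)+\big(A-\tau_+(A)\big)+\int_{x_-+A}^{x_+-A}\rho\,dx.$$

By Lemmas 10 and 11, the left side is bounded. The nondecreasing functions $A-\bar\tau_\pm(A)$ therefore have finite limits $C_\pm$, and the left side converges to $C_-+C_+$. With (20), this is (10). $\square$

*Proof of Theorem 3.* Let $\chi\le0$. By (22), equation (10) holds as $\lambda\uparrow\infty$, and $\log b=O(\log\log\lambda)$. We compute $\mathcal T$ from (16).

- If $\chi<0$, then $v^*\in(0,1)$, $b\to f(v^*)>0$, and
$$\mathcal T=\frac{\pi}{\sqrt{(\gamma-1)\delta}}-\frac1{(\gamma-1)v^*(1-v^*)}+o(1).$$
- If $\chi=0$ and $\gamma>1$, then $v^*\in\{0,1\}$ and $\mathcal T\sim\pi/\big(2\sqrt{(\gamma-1)\delta}\big)$.
- If $\chi=0$ and $\gamma=1$, then $\mathcal T=1/\delta$.

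Substituting in (10) and using $\Pi=\sigma^2\delta/2$ proves (i) and (ii).

Let $\chi>0$, and note that $f(1)=\gamma(2\bar Y-1)$. There are three cases.

- If $\bar Y<1/2$, then $b=\delta_-=\delta$ and $\delta_+\to-f(1)>0$.
- If $\bar Y=1/2$, then $b=\delta_-=\delta_+=\delta$.
- If $\bar Y>1/2$, then $\delta_+=\delta$ and $b=\delta_-\to f(1)>0$.

In each case, Lemma 9(iii) and (9) show that the left side of (10) equals

$$\frac\ell\theta\log\frac1\delta+\text{constant}+o(1).$$

The inequality in Proposition 4 then gives $\delta\ge c\lambda^{-\theta}$. If $\theta<1/\alpha$, this implies $\delta/\varepsilon\to\infty$, and (10) shows that $\lambda^\theta\delta$ has a positive finite limit.

If $\theta\ge1/\alpha$, we know that $\delta\ge c\varepsilon$. Were $\delta/\varepsilon\to\infty$ along a sequence, (10) would give $\delta=O(\lambda^{-\theta})=O(\varepsilon)$ along it, a contradiction. Hence $\delta\asymp\varepsilon$. $\square$

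*Proof of Corollary 5.* By (22) and Lemma 10(ii), both $\tau(x)$ and $\mathcal T-\tau(x)$ tend to infinity, locally uniformly in $x$. By (16), the time that $W$ spends outside any neighborhood of $v^*$ stays bounded. So $w\to v^*$ locally uniformly. Now use (8) with $R-1=(w-y)/(y(1-w))$. $\square$

### A.3. Proof of Theorem 6

Normalize $S^j_0=1$, and set $S^0\equiv1$, $p:=\gamma-1$, and $G_t:=\prod_{j\in I}(S^j_t)^{v_j^*}$. The process $e^{p\beta_\infty t}G_t^{-p}$ is an exponential martingale. It defines on each finite horizon a probability $\tilde P$ with

$$E\big[X_T^{-p}\big]=e^{-p\beta_\infty T}\,\tilde E\big[(G_T/X_T)^p\big].\tag{24}$$

Under $\tilde P$, the process $\log S^j$ has drift $m_j$. Hence $\mathbf Z:=(\log S^j)_{j\in I}$, taken modulo constants, is a Brownian motion with generator $\mathcal A$.

The upper bound rests on a pathwise estimate. Let $n$ denote the function in (13) for the full index set $\{0,\dots,d\}$.

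**Lemma 12.** *Let $z_j=\log S^j+A^j$, where each $A^j$ is continuous, nondecreasing, and starts at zero. For every admissible strategy,*

$$X_T\le X_0\exp\Big(\max_jz_j(T)+d\,\lambda^{-1/\alpha}\int_0^Te^{n(z(t))/\alpha}dt\Big).$$

*Proof.* Set $\Theta=\sum_jV^je^{-z_j}$, so that $\Theta_0=X_0$ and $X\le\Theta e^{\max z}$. As holdings are nonnegative, (11) gives

$$d\Theta\le Xe^{-z_0}\sum_{i=1}^d\Big[(e^{z_0-z_i}-1)u^i-\lambda|u^i|^{1+\alpha}\Big]dt.$$

Each bracket is at most $\lambda^{-1/\alpha}|e^{z_0-z_i}-1|^r\le\lambda^{-1/\alpha}e^{r(z_0-\min z)}$. Since $\max z-z_0+r(z_0-\min z)=n(z)/\alpha$, Gronwall's inequality completes the proof. $\square$

*Proof of Theorem 6. Upper bound.* Fix $\eta>0$ and set $l=\log\lambda/(1+3\eta)$. Take $A^j=0$ for $j\in I$. For $j\notin I$, choose $A^j$ so that $\Gamma^j:=z_j-\min_Iz$ is the Skorokhod reflection at zero of $\log S^j-\min_{i\in I}\log S^i$. Consider the event

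$$\mathcal E_T:=\big\{\mathbf Z\in l\mathcal P\ \text{ and }\ \Gamma^j\le\eta l\text{ for all }j\notin I,\ \text{ throughout }[0,T]\big\}.$$

On this event $n(z)\le(1+2\eta)l$. Lemma 12 then shows that every admissible strategy satisfies

$$X_T/G_T\le C_l\exp\big(d\,e^{-\eta l/\alpha}\,T\big)\quad\text{on }\mathcal E_T,\tag{25}$$

with $C_l$ independent of $T$.

To bound $\tilde P(\mathcal E_T)$, divide time into blocks of length $hl^2$. Call a state *good* if $\mathbf Z\in\frac l2\mathcal P$ and $\Gamma^j\le\eta l/2$ for all $j\notin I$. The initial state is good.

Start a block from a good state. The process $\mathbf Z$ stays in $l\mathcal P$ and ends in $\frac l2\mathcal P$ with probability at least $2ce^{-\Lambda h}$, for all large $h$ and with $c$ independent of $h$ and $l$. This follows from Brownian scaling and the eigenfunction expansion of the Dirichlet heat kernel, and is trivial if $|I|=1$.

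The increments of $\log S^j-\min_{i\in I}\log S^i$ are at most the largest increment of the processes $\log S^j-\log S^i$, $i\in I$. By (12), these are Brownian motions with negative drift. After rescaling time by $l^2$ and space by $l$, their drifts tend to $-\infty$, while their volatilities are unchanged. For fixed $h$, each $\Gamma^j$ therefore stays below $\eta l$ and ends below $\eta l/2$ with probability tending to one as $l\to\infty$, uniformly over good states.

For large $l$, a block thus respects all constraints and ends in a good state with conditional probability at least $ce^{-\Lambda h}$. Hence $\tilde P(\mathcal E_T)\ge(ce^{-\Lambda h})^{1+T/(hl^2)}$. With (24) and (25), this gives

$$\Pi(\lambda)\le\frac{\Lambda+h^{-1}\log(1/c)}{p\,l^2}+d\,e^{-\eta l/\alpha}.$$

Multiply by $\log^2\lambda$, and let $\lambda\uparrow\infty$, then $h\uparrow\infty$ and $\eta\downarrow0$.

*Lower bound.* Since $\Pi\ge0$, assume $|I|\ge2$. It suffices to trade the holdings in $I$ and to measure weights and turnover against their total value. Indeed, true wealth is larger, so the true cost of the same orders is lower, and the savings can be left idle.

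Fix a small $\eta>0$ and a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,\eta/2]$ and zero on $[\eta,\infty)$. Write $Y_j$ for the weights.

- If $0\in I$, set for each risky $i\in I$
$$k_i^+=\varphi\Big(\frac{Y_i+\lambda Y_i^{1+\alpha}}{Y_0}\Big),\qquad k_i^-=\varphi\Big(\frac{Y_0}{Y_i}+\lambda Y_0^\alpha\Big),\qquad u^i=k_i^+Y_i-k_i^-Y_0.$$
At most one of $k_i^\pm$ is nonzero. Let $K=\sum_i(k_i^++k_i^-)$.

- If $0\notin I$, set for distinct $i,j\in I$
$$k_{ij}=\varphi\Big(\frac{Y_i}{Y_j}+\lambda Y_i^\alpha\Big),\qquad u^i=\sum_{j\ne i}\big(k_{ij}Y_i-2k_{ji}Y_j\big),$$
and let $K=\sum k_{ij}$. With $Q=\sum k_{ij}Y_i$, net sales equal $Q$. Costs are at most $\lambda(3Q)^{1+\alpha}\le9d^2\eta Q\le Q$, so the strategy needs no cash.

Write $d\log V^j=d\log S^j+\xi_j\,dt$ for $j\in I$. Each trade of intensity $k$ raises one $\xi_j$ by an amount between $(1-\eta)k$ and $k$, and lowers another by at most $2\eta k$. For small $\eta$, it follows that

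$$|\xi_j|\le K,\qquad\sum_{j\in I}v^*_j\xi_j\ge\eta K.\tag{26}$$

The process $x=(\log V^j)_{j\in I}$ thus has a bounded, locally Lipschitz drift, and the strategy is admissible.

Now set $l=\log\lambda$. We claim that, for large $\lambda$, $K\ge1$ whenever $n_I(x)\ge(1+\eta)l$. Let $Y_{\min}$ be the smallest weight.

- If $0\notin I$, the condition gives $\lambda Y_{\min}^\alpha\le C\lambda^{-\eta}$. So $k_{ij}=1$ for the smallest holding $i$ and the largest holding $j$.
- If $0\in I$, it gives $\lambda Y_{\min}^{1+\alpha}/Y_0\le C\lambda^{-\eta}$. When $\lambda Y_0^\alpha\le\eta/4$, the largest holding is risky and has $k_i^-=1$. Otherwise $(Y_{\min}/Y_0)^{1+\alpha}\le C\lambda^{-\eta}$, so the smallest holding is risky and has $k_i^+=1$.

Choose a smooth positive function $\Phi$ that is constant outside a compact set and agrees on $(1+\eta)\overline{\mathcal P}$ with the principal eigenfunction of $(1+2\eta)\mathcal P$. Define

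$$U_t:=\Phi(x_t/l)\exp\Big(-p\int_0^t\sum_{j\in I}v_j^*\xi_j\,ds\Big).$$

By (26), the $\tilde P$-drift of $U$, divided by $U$, is at most

$$\frac1{l^2}\frac{\mathcal A\Phi}{\Phi}+\frac{CK}l-p\eta K\ \le\ -\frac{\Lambda}{(1+2\eta)^2l^2}$$

for large $l$. On $(1+\eta)l\mathcal P$, the inequality follows from the eigenvalue equation and $K\ge0$. Elsewhere it follows from $K\ge1$.

Finally, $X_T\ge\prod_{j\in I}(V^j_T)^{v_j^*}$, so $(G_T/X_T)^p\le CU_T$. By (24),

$$\Pi(\lambda)\ge\frac{\Lambda}{p(1+2\eta)^2\log^2\lambda}$$

for large $\lambda$. Letting $\eta\downarrow0$ completes the proof. $\square$
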